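# Elicitation for sets of finitely additive distributions: a criterion for semialgebraic events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schervish, Seidenfeld, Gong, Kadane and Stern use one strictly proper scoring rule to elicit a set of countably additive joint distributions. We determine how far their result extends to finitely additive probabilities on $\mathbb R^m$, for semialgebraic events and bounded losses. A family of such events, of any cardinality, can be elicited by some decision problem if and only if its indicators jump at only countably many points along each semialgebraic curve. When this holds, a weighted sum of Brier scores relative to a baseline forecast suffices, and any bounded continuous strictly proper rule may replace Brier score. Then E-admissibility recovers an arbitrary target set, Maximality recovers its closed convex hull, and Γ-Maximin selects the point of that hull with least divergence from the baseline. We also treat joint distributions whose agglutinated masses, from the left and from the right, are confined to prescribed sets. These can be elicited exactly when, in each coordinate, only countably many points are allowed both kinds of mass.

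**Keywords.** elicitation, proper scoring rules, finite additivity, agglutinated probability, semialgebraic sets

## 1. Introduction

De Finetti [7] proposed measuring personal probabilities by scoring forecasts, and he required those probabilities to be only finitely additive. For finitely many events the two ideas fit together easily. For a real random variable $X$ there is a complication. A finitely additive probability can place a fixed positive mass in every interval $(x-\epsilon,x)$, however short. Such mass is *agglutinated* at $x$ from the left [6, section 7.3]. Agglutination from the right is defined in the same way.

Schervish, Seidenfeld, Gong, Kadane and Stern [13] study a forecaster with imprecise probabilities (IP), represented by a set $\mathcal P$ of countably additive distributions on $\mathbb R^m$. Building on [14], they add up strictly proper scores for the countably many orthants with rational corners. Their Proposition 3.1 states that the E-admissible forecasts form $\mathcal P$, that Maximality yields its closed convex hull, and that Γ-Maximin yields one point of the hull.

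Rational orthants do not determine a finitely additive distribution. For a precise distribution on the line, section 3.2 of [13] therefore adds a second round of questions, chosen in light of the first answers. A forecaster who anticipates that round may prefer to misreport.

**Example 1.1** (Avoiding the second round)**.** Enumerate the rationals as $r_1,r_2,\dots$, and fix weights $b_n>0$ with sum 1. In the first round, $\{X\le r_n\}$ is forecast under Brier score with weight $b_n$. If the announced *cdf* has a single jump, at $y$, then $\{X<y\}$ is forecast in the second round with weight $\eta>0$. The forecaster pays the total.

Suppose that she puts mass $1/2$ on an irrational point $x$ and agglutinates the other half at $x$ from the left. Honest answers have expected loss $\eta/4$. She can instead announce a jump at an irrational $y>x$ and then forecast $\{X<y\}$ with probability 1. This has expected loss $\sum_{x<r_n<y}b_n$, which tends to 0 as $y\downarrow x$. So honesty is not optimal for any $\eta>0$.

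**Example 1.2** (One round in place of two)**.** For a forecast distribution $Q$, write $q(x)=Q(X=x)$, and charge

$$\sum_n b_n\big(\mathbf 1\{X\le r_n\}-Q(X\le r_n)\big)^2+\sum_{x\in\mathbb R}q(x)^2-2q(X).$$

Both the first series and $q(X)=\sum_xq(x)\mathbf 1\{X=x\}$ converge uniformly. Hence, for each finitely additive $P$, forecasting $Q$ instead of $P$ raises expected loss by

$$\sum_n b_n\big(P(X\le r_n)-Q(X\le r_n)\big)^2+\sum_x\big(P(X=x)-q(x)\big)^2.$$

If the *cdf* is right-continuous, this one score elicits the probability of every interval, and with it every mass agglutinated from the left.

We show that no decision problem with bounded losses elicits all masses agglutinated from both sides. Our main result, Proposition 3.1, locates the dividing line for all families of semialgebraic events in $\mathbb R^m$. If the family has countably many jumps along each semialgebraic curve, then one bounded score gives the three IP conclusions for arbitrary sets of finitely additive probabilities. Otherwise, no decision problem with bounded losses elicits even a precise probability on the family. Proposition 3.2 gives the corresponding criterion for joint distributions.

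Several earlier results are close to ours. Pruss [11] shows that strictly proper rules fail to exist in a number of infinite, finitely additive settings. Kelley [9] studies dominance for infinite families of events. Seidenfeld et al. [15] and Singh et al. [16] score reports that are themselves imprecise, whereas here, as in [13], each report is precise. To our knowledge, no criterion like that of Proposition 3.1 has been given before. We credit the techniques that we adapt where they are used.

## 2. Eliciting a set of finitely additive probabilities using a single score

Let $\mathcal A$ be an algebra of subsets of a set $\Omega$. We identify events with their indicators.

Let $\Delta(\mathcal A)$ be the set of finitely additive probabilities on $\mathcal A$. It is convex, and it is compact in the topology of convergence on each event. For $\mathcal P\subseteq\Delta(\mathcal A)$, let $\overline{\mathcal H}(\mathcal P)$ be the closed convex hull in this topology.

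A *loss* is a uniform limit of $\mathcal A$-simple functions. When $\mathcal A$ is a σ-algebra, this means any bounded measurable function. For each loss $f$, the expectation $\mathbf E_P(f)$ is a continuous affine function of $P$.

A *decision problem* is a nonempty set of options, each with a loss. The losses need not share a common bound.

**Definition 2.1.** Let $\mathcal P\subseteq\Delta(\mathcal A)$ be nonempty.

- An option is *E-admissible* if it minimizes $P$-expected loss for some $P\in\mathcal P$.
- It is *M-admissible* (admissible under Maximality) if no option has strictly smaller $P$-expected loss for every $P\in\mathcal P$.
- It is *Γ-Maximin* if it minimizes the supremum over $\mathcal P$ of expected loss.

Denote these sets of options by $\mathcal F^E_{\mathcal P}$, $\mathcal F^M_{\mathcal P}$ and $\mathcal F^\Gamma_{\mathcal P}$. When $\mathcal P=\{P\}$, all three equal the set $\operatorname{Opt}(P)$ of minimizers of $P$-expected loss.

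Example 1.2 can score all the events $\{X=x\}$ at once because only one of them occurs. The next definition generalizes this feature.

**Definition 2.2.** An indexed family $\mathcal G$ of events is *thin* if it can be divided into countably many classes $\mathcal G_n$, with integers $k_n\ge1$, so that no state belongs to more than $k_n$ members of $\mathcal G_n$. It *spans* $\mathcal A$ if its members belong to $\mathcal A$ and each indicator in $\mathcal A$ is a finite linear combination of them.

Every countable family is thin. Families of this kind are familiar from the theory of uniform Eberlein compact spaces; see Benyamini, Rudin and Wage [2].

Fix a strictly convex, continuously differentiable function $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi'(0)=0$. Score a forecast $x$ for an event with indicator value $i$ by

$$s(i,x)=-\varphi(x)-\varphi'(x)(i-x).$$

Up to adding a function of $i$, these are the bounded continuous strictly proper rules for an event. In the representation of Schervish [12, Theorem 4.2], $\varphi'$ is the distribution function of the measure $\lambda$. Brier score corresponds to $\varphi(x)=x^2$.

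For the rest of this section, let $\mathcal G$ be thin and span $\mathcal A$. Choose $b_n>0$ with sum 1, and give each $G\in\mathcal G_n$ the weight $w_G=b_n/k_n$. Then

$$\sum_Gw_GG(\omega)\le1\quad\text{and}\quad\sum_Gw_GP(G)\le1\qquad(2.1)$$

for all $\omega$ and all $P\in\Delta(\mathcal A)$. The second inequality follows by taking expectations of finite partial sums in the first.

Fix a baseline forecast $Q_0\in\Delta(\mathcal A)$. The options are the forecasts $Q\in\Delta(\mathcal A)$, with scores

$$\mathbf S(Q)(\omega)=\sum_Gw_G\big[s(G(\omega),Q(G))-s(G(\omega),Q_0(G))\big].\qquad(2.2)$$

The associated divergence is

$$D(P,Q)=\sum_Gw_G\big[\varphi(P(G))-\varphi(Q(G))-\varphi'(Q(G))(P(G)-Q(G))\big].$$

It is finite by (2.1). Each term is nonnegative and vanishes only when $P(G)=Q(G)$. Since $\mathcal G$ spans $\mathcal A$, we have $D(P,Q)=0$ only when $P=Q$.

**Lemma 2.1.** *Each $\mathbf S(Q)$ is a loss, $|\mathbf S(Q)|\le2\varphi'(1)$, and for all $P,Q\in\Delta(\mathcal A)$,*

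$$\mathbf E_P[\mathbf S(Q)]=D(P,Q)-D(P,Q_0).\qquad(2.3)$$

*Proof.* Put $c=\varphi'(1)$. We have $s(i,x)=a(x)-\varphi'(x)i$, where $a(x)=x\varphi'(x)-\varphi(x)$ lies in $[0,cx]$. By (2.1), the constant $\sum_Gw_Ga(Q(G))$ and the function

$$\sum_Gw_G\varphi'(Q(G))G(\omega)\qquad(2.4)$$

both lie in $[0,c]$. The same holds for $Q_0$, which gives the bound.

We check that (2.4) converges uniformly. Given $\epsilon>0$, choose $N$ with $\sum_{n>N}b_n<\epsilon$. We have $\sum_{G\in\mathcal G_n}Q(G)\le k_n$, and $\varphi'(x)\to0$ as $x\to0$. So only finitely many members of $\mathcal G_1,\dots,\mathcal G_N$ satisfy $\varphi'(Q(G))>\epsilon$. All other terms of (2.4) together contribute at most $\epsilon+c\epsilon$ in each state.

Thus $\mathbf S(Q)$ is a loss, and its expectation can be computed term by term. Doing so gives (2.3). □

The next lemma is the usual inequality for Bregman projections, used for forecast dominance by Predd et al. [10] and Kelley [9].

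**Lemma 2.2.** *Let $\mathcal K\subseteq\Delta(\mathcal A)$ be nonempty, closed and convex, and let $Q\in\Delta(\mathcal A)$. Then $D(\cdot,Q)$ has a unique minimizer $Q^\dagger$ on $\mathcal K$, and*

$$D(P,Q)\ge D(P,Q^\dagger)+D(Q^\dagger,Q)\quad\text{for all }P\in\mathcal K.\qquad(2.5)$$

*Proof.* The function $D(\cdot,Q)$ is a sum of nonnegative continuous functions, so it is lower semicontinuous and has a minimizer $Q^\dagger$ on the compact set $\mathcal K$. Its one-sided derivative at $Q^\dagger$ toward $P\in\mathcal K$ is

$$\sum_Gw_G\big[\varphi'(Q^\dagger(G))-\varphi'(Q(G))\big]\big[P(G)-Q^\dagger(G)\big].$$

Termwise differentiation is valid because the difference quotients are bounded by the summable terms $\varphi'(1)w_G[P(G)+Q^\dagger(G)]$. This derivative is nonnegative, and it equals $D(P,Q)-D(P,Q^\dagger)-D(Q^\dagger,Q)$. That proves (2.5), which implies uniqueness. □

**Proposition 2.1.** *Suppose that a thin family spans $\mathcal A$. Under the score (2.2), for every nonempty $\mathcal P\subseteq\Delta(\mathcal A)$:*

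*(i) $\mathcal F^E_{\mathcal P}=\mathcal P$.*

*(ii) $\mathcal F^M_{\mathcal P}=\overline{\mathcal H}(\mathcal P)$.*

*(iii) $\mathcal F^\Gamma_{\mathcal P}=\{Q_0^\dagger\}$, where $Q_0^\dagger$ minimizes $D(\cdot,Q_0)$ on $\overline{\mathcal H}(\mathcal P)$. In particular, $Q_0^\dagger=Q_0$ if $Q_0\in\overline{\mathcal H}(\mathcal P)$.*

*Proof.* Put $\mathcal K=\overline{\mathcal H}(\mathcal P)$. A continuous affine function has the same supremum on $\mathcal P$ as on $\mathcal K$.

(i) By (2.3), $\operatorname{Opt}(P)=\{P\}$ for each $P$.

(ii) Let $Q\notin\mathcal K$. By (2.3) and (2.5), for every $P\in\mathcal P$,

$$\mathbf E_P[\mathbf S(Q)-\mathbf S(Q^\dagger)]\ge D(Q^\dagger,Q)>0.$$

So $Q$ is not M-admissible.

Now let $Q\in\mathcal K$ and $Q'\ne Q$. The continuous affine function $P\mapsto\mathbf E_P[\mathbf S(Q')-\mathbf S(Q)]$ has the positive value $D(Q,Q')$ at $P=Q$. Hence it is positive at some $P\in\mathcal P$. So $Q$ is M-admissible.

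(iii) For $P\in\mathcal P$, (2.5) gives $\mathbf E_P[\mathbf S(Q_0^\dagger)]\le-D(Q_0^\dagger,Q_0)$. For $Q\ne Q_0^\dagger$,

$$\sup_{P\in\mathcal P}\mathbf E_P[\mathbf S(Q)]\ge\mathbf E_{Q_0^\dagger}[\mathbf S(Q)]=D(Q_0^\dagger,Q)-D(Q_0^\dagger,Q_0)>-D(Q_0^\dagger,Q_0).\quad\square$$

**Remark.** The baseline has constant score, so it plays the role of the equalizer forecast in [13]. Part (iii) is an instance of the duality between robust Bayes acts and minimum divergence developed by Grünwald and Dawid [8]. Proposition 3.1(iii-b) of [13] is stated with the arguments of the divergence in the opposite order. The two versions agree for Brier score, but they can differ for other rules.

**Example 2.1** (The order of the arguments)**.** Take three states, and score $\{\omega_1\}$, $\{\omega_1,\omega_2\}$ and $\Omega$ with equal weights and $\varphi(x)=x^3$. This is the rule $S_2$ of [13], whose equalizer $Q_0$ gives each of the first two events probability $1/\sqrt3$. Let $\mathcal P$ consist of the distributions that give them probabilities $y$ and $y+1/2$, for $0\le y\le1/2$. The Γ-Maximin forecast minimizes $D(P,Q_0)$ and has $y=(\sqrt{39}-3)/12\approx0.270$. Minimizing $D(Q_0,P)$ gives $y=(\sqrt3-1)/4\approx0.183$.

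## 3. Eliciting a set of finitely additive distributions

In subsection 3.1 we show that, for semialgebraic events, scores of the form (2.2) elicit every family that any decision problem can elicit. In subsection 3.2 we turn to joint distributions with agglutinated masses.

### 3.1. A criterion for families of semialgebraic events

Let $\Omega=\mathbb R^m$, with coordinates $X_1,\dots,X_m$. A set is *algebraic* if it is the common zero set of some real polynomials. It is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Orthants, polyhedra and ellipsoids are examples. A map is semialgebraic if its graph is. By a *variety* we mean a nonempty irreducible algebraic subset of $\mathbb R^m$.

We use the following standard facts [3, chapter 2], with $\dim\emptyset=-1$.

- **(R1)** Images and preimages of semialgebraic sets under semialgebraic maps are semialgebraic. A semialgebraic set has finitely many connected components.
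- **(R2)** A semialgebraic set is a finite disjoint union of cells, each semialgebraically homeomorphic to some $(0,1)^d$. Its dimension is the largest $d$ that occurs. Semialgebraic bijections preserve dimension, and a finite union has the largest dimension of its members.
- **(R3)** A semialgebraic set has the same dimension as the smallest algebraic set containing it. An algebraic set is a finite union of varieties. The polynomials vanishing on a variety form a prime ideal, and a proper algebraic subset of a variety has smaller dimension.
- **(R4)** The boundary of a semialgebraic subset of $\mathbb R^d$ is semialgebraic and has dimension less than $d$.

Let the forecaster's probabilities be defined on an algebra $\mathcal B$ that contains the semialgebraic sets, such as the Borel sets or the power set. Let $\mathcal E$ be a family of semialgebraic events.

**Definition 3.1.** A decision problem on $\mathcal B$ *elicits* $\mathcal E$ if any $P,P'\in\Delta(\mathcal B)$ with $\operatorname{Opt}(P)=\operatorname{Opt}(P')$ agree on $\mathcal E$.

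This is a weak requirement. The options need not be forecasts, and optimal options need not be unique.

A *curve* is a continuous semialgebraic map $\gamma$ from an open interval into $\mathbb R^m$. By (R1), for semialgebraic $E$ the indicator $t\mapsto E(\gamma(t))$ is a step function with finitely many steps.

**Definition 3.2.** The event $E$ *jumps* at $t$ along $\gamma$ if the left and right limits of $E\circ\gamma$ at $t$ differ. The family $\mathcal E$ has *countably many jumps* if, for each curve, there are at most countably many $t$ at which some member of $\mathcal E$ jumps.

The value at $t$ itself plays no part. Along the real line, $\{X\le x\}$ jumps at $x$, while $\{X=x\}$ does not jump at all.

We first show why jumps obstruct elicitation. Given a curve $\gamma$, let $\mathcal K_t^-$ be the set of $P\in\Delta(\mathcal B)$ that give probability 1 to $\gamma((t-\epsilon,t))$ for all small $\epsilon>0$. Define $\mathcal K_t^+$ likewise using $(t,t+\epsilon)$, and $\mathcal K_t$ using $(t-\epsilon,t+\epsilon)$.

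**Lemma 3.1.** *Fix a decision problem on $\mathcal B$ and a curve. For all but countably many $t$, there are $P^-\in\mathcal K_t^-$ and $P^+\in\mathcal K_t^+$ such that*

$$\operatorname{Opt}\big(\alpha P^-+(1-\alpha)P^+\big)=\operatorname{Opt}(P^-)\cap\operatorname{Opt}(P^+)\quad\text{for all }0<\alpha<1.$$

The proof uses Young's observation [18] on the one-sided limits of an arbitrary function. The lemma is a decision-theoretic relative of Talagrand's theorem [17] that the continuous functions on the double arrow space admit no equivalent Gâteaux smooth norm.

*Proof.* Let $h(P)\in[-\infty,\infty)$ be the infimum of $P$-expected loss over all options. Then $h$ is concave and upper semicontinuous. The set $\mathcal K_t$ is compact and convex. It contains $\mathcal K_t^-$, $\mathcal K_t^+$ and the point mass at $\gamma(t)$. So we may define

$$g(t)=\max_{P\in\mathcal K_t}h(P).$$

Suppose that $\limsup_{u\downarrow t}g(u)<g(t)$. Then there are rationals $r$ and $b>t$ with $g(u)<r<g(t)$ for all $u\in(t,b)$. Two points $t<t'$ cannot share the pair $(r,b)$, since that would give both $g(t')<r$ and $g(t')>r$. So there are only countably many such $t$. The same argument applies on the left. Hence, for all but countably many $t$,

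$$\limsup_{u\downarrow t}g(u)\ge g(t)\quad\text{and}\quad\limsup_{u\uparrow t}g(u)\ge g(t).$$

Fix such a $t$. Choose $u_n>t$ tending to $t$ with $\lim_ng(u_n)\ge g(t)$, and choose $P_n\in\mathcal K_{u_n}$ with $h(P_n)=g(u_n)$. Let $P^+$ be a cluster point of $(P_n)$. For each small $\epsilon>0$, eventually $P_n$ gives probability 1 to $\gamma((t,t+\epsilon))$, so $P^+\in\mathcal K_t^+$. The loss $f$ of each option satisfies $\mathbf E_{P_n}(f)\ge g(u_n)$, so $\mathbf E_{P^+}(f)\ge g(t)$. Thus $h(P^+)\ge g(t)$. In the same way we obtain $P^-\in\mathcal K_t^-$ with $h(P^-)\ge g(t)$.

The segment joining $P^-$ and $P^+$ lies in $\mathcal K_t$. By concavity and the definition of $g$, the function $h$ equals $g(t)$ on the whole segment. If $g(t)=-\infty$, all the sets of optimal options in the statement are empty. Otherwise, both $\mathbf E_{P^-}(f)$ and $\mathbf E_{P^+}(f)$ are at least $g(t)$. A proper mixture of these two numbers equals $g(t)$ exactly when both do. □

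For the converse we need two geometric lemmas. Let $\mathcal A_{\mathcal E}$ be the algebra generated by $\mathcal E$ together with all algebraic sets. For a variety $V$, call semialgebraic events $A$ and $A'$ *$V$-equivalent* if

$$\dim\big((A\triangle A')\cap V\big)<\dim V.$$

**Lemma 3.2.** *If $\mathcal E$ has countably many jumps, then for each variety $V$ the members of $\mathcal A_{\mathcal E}$ fall into countably many $V$-equivalence classes.*

*Proof.* See Appendix A. □

**Lemma 3.3.** *One can choose a proper algebraic subset $N_V$ of each variety $V\subseteq\mathbb R^m$ so that the family $(V\setminus N_V)_V$ is thin.*

*Proof.* See Appendix B. □

**Proposition 3.1** (Main result)**.** *For every family $\mathcal E$ of semialgebraic subsets of $\mathbb R^m$, the following are equivalent.*

*(a) $\mathcal E$ has countably many jumps.*

*(b) A thin family spans $\mathcal A_{\mathcal E}$.*

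*(c) For each $\varphi$ as in Section 2 and each baseline $Q_0\in\Delta(\mathcal A_{\mathcal E})$, there is a bounded score of the form (2.2) on $\Delta(\mathcal A_{\mathcal E})$ under which every nonempty $\mathcal P\subseteq\Delta(\mathcal A_{\mathcal E})$ satisfies*

$$\mathcal F^E_{\mathcal P}=\mathcal P,\qquad\mathcal F^M_{\mathcal P}=\overline{\mathcal H}(\mathcal P),\qquad\mathcal F^\Gamma_{\mathcal P}=\Big\{\operatorname*{argmin}_{P\in\overline{\mathcal H}(\mathcal P)}D(P,Q_0)\Big\}.$$

*(d) Some decision problem on $\mathcal B$ elicits $\mathcal E$.*

In other words, if any choice among bounded losses reveals a precise probability on $\mathcal E$, then a sum of Brier scores reveals every IP set on $\mathcal E$. The same score also elicits the probability of every polynomial equation in $X_1,\dots,X_m$.

*Proof.* (a) ⇒ (b). For each variety $V$, use Lemma 3.2 to choose representatives $A_{V,1},A_{V,2},\dots$ of the $V$-equivalence classes in $\mathcal A_{\mathcal E}$. With $N_V$ from Lemma 3.3, put

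$$G_{V,j}=A_{V,j}\cap(V\setminus N_V).$$

This event belongs to $\mathcal A_{\mathcal E}$, is contained in $V$, and is $V$-equivalent to $A_{V,j}$ by (R3). Classify $G_{V,j}$ by $j$ and by the class of $V\setminus N_V$ in Lemma 3.3. This shows that the family $\mathcal G=(G_{V,j})$ is thin.

We show that each $A\in\mathcal A_{\mathcal E}$ is in the linear span of $\mathcal G$, by induction on $d=\dim A$. The case $A=\emptyset$ is trivial. Otherwise, write the smallest algebraic set containing $A$ as a finite union of distinct varieties, and let $V_1,\dots,V_a$ be those of dimension $d$. For each $i$, choose $G_i\in\mathcal G$ that is contained in $V_i$ and is $V_i$-equivalent to $A$.

The simple function $A-\sum_iG_i$ vanishes outside the union of the following sets: the remaining varieties of the decomposition, the intersections $V_i\cap V_j$ for $i\ne j$, and the sets $(A\triangle G_i)\cap V_i$. Each of these has dimension less than $d$. So the nonzero level sets of $A-\sum_iG_i$ are members of $\mathcal A_{\mathcal E}$ of dimension less than $d$. By induction they lie in the span of $\mathcal G$, and therefore so does $A$.

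(b) ⇒ (c). Apply Lemma 2.1 and Proposition 2.1.

(c) ⇒ (d). Since $\mathcal A_{\mathcal E}\subseteq\mathcal B$, the score defines a decision problem on $\mathcal B$. The unique optimal forecast for $P\in\Delta(\mathcal B)$ is its restriction to $\mathcal A_{\mathcal E}$, which determines $P$ on $\mathcal E$.

(d) ⇒ (a). Suppose that members of $\mathcal E$ jump at uncountably many points along some curve, and fix any decision problem. Choose $t$ outside the exceptional set of Lemma 3.1 at which some $E\in\mathcal E$ jumps. Then one of $P^-(E)$ and $P^+(E)$ is 0 and the other is 1. The mixtures with $\alpha=1/3$ and $\alpha=2/3$ disagree about $E$ and have the same optimal options. So the decision problem does not elicit $\mathcal E$. □

**Remark.** The negative half of the proposition applies to every IP decision rule that reduces to expected loss for a precise probability. It also covers adaptive protocols known to the forecaster, with any number of rounds of questions. Each complete plan of answers is then an option, provided that its total payment is a loss as defined in Section 2.

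**Example 3.1** (Applying the criterion)**.** Every countable family satisfies (a). So one score elicits all semialgebraic events with rational coefficients, all algebraic sets with real coefficients, and all their Boolean combinations. The families of all orthants, all half-spaces and all balls each violate (a) along a coordinate axis. None of them can be elicited.

For a less immediate case, let $\mathcal E$ be a family of nondegenerate closed line segments. Then $\mathcal E$ can be elicited if and only if no line contains uncountably many of its members. If some line does, their endpoints give uncountably many jumps along it. Conversely, suppose that $E\in\mathcal E$ jumps at $t$ along $\gamma$. Either $t$ is an endpoint of a maximal nondegenerate interval on which $\gamma$ is constant, or $E$ contains two distinct points $\gamma(r)$ and $\gamma(r')$ with $r,r'$ rational. The first case accounts for countably many $t$. The second confines $E$ to countably many lines, and hence to a countable subfamily of $\mathcal E$.

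### 3.2. Eliciting joint distributions with agglutinated masses

Let $\mathcal I$ be the algebra generated by the events $\{X_j\le x\}$ and $\{X_j<x\}$, for all $j$ and all real $x$. A *joint distribution* is a member of $\Delta(\mathcal I)$. By Example 3.1, the class of all joint distributions cannot be elicited. We now ask how much agglutination can be allowed.

Fix arbitrary sets $L_j,R_j\subseteq\mathbb R$ for $j=1,\dots,m$. Let $\mathcal Q$ be the class of joint distributions such that

$$\lim_{\epsilon\downarrow0}P(x-\epsilon<X_j<x)=0\ \text{ for }x\notin L_j,\qquad\lim_{\epsilon\downarrow0}P(x<X_j<x+\epsilon)=0\ \text{ for }x\notin R_j.$$

No moments are required, and mass may escape to infinity.

For a countable set $T\subseteq\mathbb R$, let $\mathcal I_T\subseteq\mathcal I$ be the algebra generated by the events $\{X_j\le t\}$ with $t\in T$ and the events $\{X_j=x\}$ with $x\in\mathbb R$.

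**Proposition 3.2.** *(i) Suppose that each $L_j\cap R_j$ is countable, and put $T=\mathbb Q\cup\bigcup_j(L_j\cap R_j)$. Then each member of $\mathcal Q$ is determined by its restriction to $\mathcal I_T$, and a thin family spans $\mathcal I_T$. Thus the three conclusions of Proposition 2.1 hold for every nonempty $\mathcal P\subseteq\mathcal Q$, where distributions are identified with their restrictions, and forecasts and closed convex hulls are taken in $\Delta(\mathcal I_T)$.*

*(ii) Suppose that some $L_j\cap R_j$ is uncountable. Then, for every decision problem on $\mathcal B$, there are two probabilities with distinct joint distributions in $\mathcal Q$ and the same optimal options.*

*Proof.* (i) The finite intersections of the generators of $\mathcal I_T$, including $\Omega$, span $\mathcal I_T$. Each nonempty one is a product whose factors are singletons, half-lines $(-\infty,t]$ with $t\in T$, or $\mathbb R$. Classify these products by the set of coordinates with singleton factors and by the remaining factors. There are countably many classes, and the members of each class are pairwise disjoint. So the family is thin.

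Let $P,P'\in\mathcal Q$ agree on $\mathcal I_T$. The events $E\in\mathcal I$ with

$$\inf_{A\in\mathcal I_T}(P+P')(E\triangle A)=0$$

form an algebra $\mathcal J\supseteq\mathcal I_T$ on which $P=P'$. Fix $j$ and $x$. At least one of three cases applies.

- If $x\in T$, then $\{X_j\le x\}\in\mathcal J$.
- If $x\notin R_j$, then $\{X_j\le x\}\in\mathcal J$, by approximation with $\{X_j\le r\}$ for rationals $r\downarrow x$.
- If $x\notin L_j$, then $\{X_j<x\}\in\mathcal J$, by approximation with $\{X_j\le r\}$ for rationals $r\uparrow x$.

The events $\{X_j\le x\}$ and $\{X_j<x\}$ differ by $\{X_j=x\}\in\mathcal I_T$, so both belong to $\mathcal J$. Hence $\mathcal J=\mathcal I$ and $P=P'$.

(ii) Apply Lemma 3.1 to the $j$th coordinate axis, and choose $t\in L_j\cap R_j$ outside the exceptional set. Under each mixture $\alpha P^-+(1-\alpha)P^+$, the other coordinates equal 0 with probability 1, and $X_j$ has agglutinated mass only at $t$. So its joint distribution lies in $\mathcal Q$. For $0<\alpha<1$ these mixtures have the same optimal options, although they give $\{X_j\le t\}$ probability $\alpha$. □

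**Remark.** With $L_j=R_j=\emptyset$, the class $\mathcal Q$ contains all the countably additive distributions treated in [13]. With $L_j=\mathbb R$ and $R_j=\emptyset$, it consists of all finitely additive joint distributions with right-continuous marginal *cdf*s. This extends Example 1.2 to every dimension and to arbitrary IP sets.

## 4. Summary, and questions left open

For semialgebraic events and bounded losses, finite additivity obstructs elicitation exactly when the events have uncountably many jumps along some curve. In every other case, one score recovers the target set under E-admissibility and its closed convex hull under Maximality. Γ-Maximin selects a single point of the hull, which can depend on the score and the baseline. For joint distributions, agglutination from one side may be allowed everywhere, but agglutination from both sides may be allowed at only countably many points in each coordinate.

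The score in Proposition 3.2 is explicit. The score in Proposition 3.1 is built from a well-ordering of the reals, and we do not know whether it can always be chosen in a Borel way. We have also not treated unbounded losses, previsions for families of random variables, or families of arbitrary Borel events.

Lexicographic losses, used for IP forecasts in [15], fall outside Lemma 3.1. In Example 1.1, giving the first round lexicographic priority removes the gain from moving the jump. For a family with uncountably many jumps, it would be interesting to determine the least number of lexicographic levels that elicitation requires.

## A. Proof of Lemma 3.2

The relation of $V$-equivalence respects Boolean operations. By (R3), each algebraic set is $V$-equivalent to $\Omega$ or to $\emptyset$. A countably generated Boolean algebra is countable. So it is enough to show that the members of $\mathcal E$ fall into countably many classes.

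Let $d=\dim V$. If $d=0$, then $V$ is a point and there are at most two classes. Otherwise, decompose $V$ into finitely many cells as in (R2). Cells of dimension less than $d$ do not affect $V$-equivalence. Let $\psi$ be a semialgebraic homeomorphism from $U=(0,1)^d$ onto one of the other cells. It suffices to show that the sets $\psi^{-1}(E)$, for $E\in\mathcal E$, are countable in number up to sets of dimension less than $d$.

Call a line in $U$ *rational* if it is obtained by varying one coordinate and fixing the others at rational values. Parametrize it by the varying coordinate. Composing the rational lines with $\psi$ gives countably many curves. Let $K\subseteq\mathbb R$ be the field generated by all parameters at which members of $\mathcal E$ jump along these curves. By hypothesis, $K$ is countable.

Fix $E\in\mathcal E$. Put $F=\psi^{-1}(E)$, and let $\partial F$ be its boundary in $U$. By (R4), $\partial F$ is relatively closed and nowhere dense. Off $\partial F$, the indicator $F$ is locally constant.

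*Step 1: a polynomial over $K$ vanishes at the jumps.* Let $Z$ be the set of points at which $F$ jumps along some rational line. Then $Z\subseteq K^d\cap\partial F$. By (R3) and (R4), some nonzero real polynomial $f$ vanishes on $\partial F$. Write $f=\sum_ie_if_i$, where the reals $e_i$ are linearly independent over $K$ and the $f_i$ have coefficients in $K$. Since $Z\subseteq K^d$, each $f_i$ vanishes on $Z$. Let $g$ be a nonzero $f_i$.

*Step 2: for each open box $W\subseteq U\setminus\{g=0\}$, the indicator $F$ is constant on $W\setminus\partial F$.* For $u,v\in W$, consider the points

$$z_i=(v_1,\dots,v_i,u_{i+1},\dots,u_d),\qquad i=0,\dots,d.$$

Each map $(u,v)\mapsto z_i$ is continuous and open. So the pairs for which every $z_i$ avoids $\partial F$ form a dense open subset of $W\times W$.

Take such a pair with rational coordinates. The segment from $z_{i-1}$ to $z_i$ lies in $W$ and on a rational line. It misses $Z$, so along it $F$ is a step function without jumps. Also $F$ is constant near each endpoint. Hence $F(z_{i-1})=F(z_i)$ for each $i$, and $F(u)=F(v)$.

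These rational pairs are dense in $W\times W$, and $F$ is locally constant off $\partial F$. Therefore $F(u)=F(v)$ for all $u,v\in W\setminus\partial F$.

*Step 3: counting.* The constants from Step 2 agree on overlapping boxes, because $\partial F$ is nowhere dense. So $F$ is constant on $O\setminus\partial F$ for each connected component $O$ of $U\setminus\{g=0\}$. Thus $F$ differs from a union of such components only inside $\partial F\cup\{g=0\}$, which has dimension less than $d$.

There are countably many polynomials $g$ over $K$. By (R1), each gives finitely many unions of components. □

## B. Proof of Lemma 3.3

We assign to each variety a finite set of reals from which it can be defined. We then remove enough of the variety that any remaining point nearly determines this set. The use of a well-ordering is in the spirit of Davies's covering argument [5]. Related results for scattered compact spaces are due to Bell and Marciszewski [1].

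Write $\mathbb R[x]$ for the polynomial ring in $m$ variables, and $I(V)$ for the ideal of polynomials vanishing on $V$. For $B\subseteq\mathbb R$, let $K_B$ be the field of reals that are algebraic over $\mathbb Q(B)$. Say that $V$ is *defined over $B$* if $I(V)$ is generated by polynomials in $K_B[x]$.

Ideals of $\mathbb R[x]$ are finitely generated. Hence each variety is defined over a finite set, and a variety defined over $B$ is defined over a finite subset of $B$. Only countably many varieties are defined over a given finite set.

For $p\in\mathbb R^m$, let $J_B(p)$ be the ideal of $\mathbb R[x]$ generated by the polynomials in $K_B[x]$ that vanish at $p$. It increases with $B$.

*Step 1: $J_B(p)$ is prime.* We use the following fact about regular extensions [4, chapter V, §17]. If a field $K$ of characteristic 0 is algebraically closed in a field $L$, then $L\otimes_KL'$ is an integral domain for every field extension $L'$ of $K$.

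The field $K_B$ is algebraically closed in $\mathbb R$. So

$$\mathbb R[x]/J_B(p)\cong\mathbb R\otimes_{K_B}K_B[p]\subseteq\mathbb R\otimes_{K_B}K_B(p)$$

is an integral domain. Since $\mathbb R[x]$ has Krull dimension $m$, a chain of ideals $J_B(p)$ has at most $m$ strict inclusions.

*Step 2: if $V$ is not defined over $B$, there is a polynomial $g\notin I(V)$ such that $I(V)\not\subseteq J_B(p)$ whenever $g(p)\ne0$.* Choose a basis $(e_\beta)$ of $\mathbb R$ over $K_B$. Each $f\in\mathbb R[x]$ is uniquely a finite sum $\sum_\beta e_\beta f_\beta$ with components $f_\beta\in K_B[x]$. If all components of all members of $I(V)$ belonged to $I(V)$, they would generate it, and $V$ would be defined over $B$. So some $f\in I(V)$ has a component $g=f_\beta\notin I(V)$.

Suppose that $f\in J_B(p)$. Write $f=\sum_ia_iu_i$, with $a_i\in\mathbb R[x]$ and with $u_i\in K_B[x]$ vanishing at $p$. Then $g=\sum_i(a_i)_\beta u_i$, so $g(p)=0$. This proves the claim.

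*Step 3: the choice of $N_V$.* Fix a well-ordering $\prec$ of $\mathbb R$. For distinct finite sets $\sigma,\sigma'\subseteq\mathbb R$, let $\sigma$ precede $\sigma'$ if the $\prec$-largest element of $\sigma\triangle\sigma'$ belongs to $\sigma'$. This is the usual antilexicographic well-ordering of the finite subsets.

Let $\sigma(V)=\{t_1\prec\dots\prec t_r\}$ be the first finite set over which $V$ is defined. For $1\le i\le r$, put

$$B_i=\{t:t\prec t_i\}\cup\{t_{i+1},\dots,t_r\}.$$

Every finite subset of $B_i$ precedes $\sigma(V)$, so $V$ is not defined over $B_i$. Let $g_i$ be the polynomial that Step 2 gives for $B_i$, and set

$$N_V=V\cap\{g_1\cdots g_r=0\},$$

with $N_V=\emptyset$ when $r=0$. Since $I(V)$ is prime, $N_V$ is a proper subset of $V$.

Let $p\in V\setminus N_V$. By Step 2, $I(V)\not\subseteq J_{B_i}(p)$. On the other hand, $V$ is defined over $B_i\cup\{t_i\}\supseteq\sigma(V)$ and contains $p$, so $I(V)\subseteq J_{B_i\cup\{t_i\}}(p)$. Therefore

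$$J_{B_i}(p)\subsetneq J_{B_i\cup\{t_i\}}(p)\qquad(1\le i\le r).\qquad(\mathrm B.1)$$

*Step 4: counting.* Fix $p$ and a finite set $C\subseteq\mathbb R$. Consider the reals $\tau$ for which

$$J_{\{t\prec\tau\}\cup C}(p)\subsetneq J_{\{t\preceq\tau\}\cup C}(p).$$

As $\tau$ increases in the order $\prec$, these inclusions occur one after another in a single chain. By Step 1, there are at most $m$ such $\tau$.

Now fix $p$ and $r$, and consider the varieties with $|\sigma(V)|=r$ and $p\in V\setminus N_V$. By (B.1), there are at most $m$ possible values of $t_r$. Given $t_{i+1},\dots,t_r$, there are at most $m$ possible values of $t_i$. So there are at most $m^r$ possible sets $\sigma(V)$.

For each finite set $\sigma$, number the countably many varieties with $\sigma(V)=\sigma$ by distinct positive integers $n(V)$. Classify $V\setminus N_V$ by the pair $(|\sigma(V)|,n(V))$. Within the class $(r,n)$, the set $\sigma(V)$ determines $V$. Hence each point belongs to at most $m^r$ members of that class, and the family is thin. □
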